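# A Critical Dreaming Time for Reinforced Delusion at Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two coupled dreaming neural networks can agree on a state that overlaps none of their memories, a situation that Zanin and Caticha named reinforced delusion. We ask whether dreaming protects against it. We answer at every temperature $0\le T<1$ in the low-load limit ($N\to\infty$, then $\alpha\to0$), with coupling $\epsilon=\kappa\sqrt\alpha$. For binary patterns the agents are confined to non-retrieval states; for Gaussian patterns no confinement is needed. We prove that there is a finite critical dreaming time $t_*(T)$. The threshold in $\kappa$ for reinforced delusion is positive if and only if the two dreaming times differ and the longer one exceeds $t_*(T)$. Otherwise every $\kappa>0$ makes the agents agree. At zero temperature $t_*$ solves an explicit equation, which gives $t_*(0)\approx2.870$. The transition comes from a change in the pattern of replica symmetry breaking, and the criterion extends to any finite number of agents.

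## 1. Introduction

An associative memory has many low-energy states that were never stored in it. Unlearning was proposed by Hopfield, Feinstein and Palmer [1] to weaken them. Fachechi, Agliari and Barra [2] combined it with reinforcement in a model governed by a single dreaming time $t$. Zanin and Caticha [3] coupled two such networks with common memories. Their replica symmetric solution contains, at strong coupling, a *reinforced delusion* phase, in which the agents overlap each other but no pattern. Other coupled associative memories are studied in [4, 5].

Suppose that neither agent is retrieving a memory. Can a very weak interaction draw them into a common false state, and does dreaming prevent this? There are reasons to expect either answer. The two synaptic matrices have the same eigenvectors, which favours agreement. On the other hand, the low states of a spin glass are sensitive to changes in the couplings. We show that at low load both outcomes occur, separated by a sharp dreaming time.

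The free energy of one Hopfield network has recently been determined rigorously [6, 7]. Those results do not treat coupled agents. Chaos theorems for mean-field spin glasses [8, 9, 10] concern the overlap of two systems that do not interact, and chaos can fail in spherical models [11]. Chaos alone does not settle our question. The interaction rewards the *square* of the overlap, so we must decide whether a small overlap has a quadratic cost. In our setting any two distinct dreaming times are chaotic, but the cost is quadratic only when one of them exceeds $t_*$.

We first reduce the problem to two spherical spin glasses, in the spirit of the square-root corrections of Dembo, Montanari and Sen [12]. Dreaming turns out to damp the two-spin part of these glasses and to leave all other parts unchanged. Changes of symmetry breaking driven by a two-spin part are known from the work of Crisanti and Leuzzi [13]. Here we prove that there is exactly one transition at the origin of the overlap distribution, and that it decides the response to a partner.

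## 2. Delusions of interacting networks

### 2.1 The model

Let $p=\lfloor\alpha N\rfloor$ and let $\xi_1,\dots,\xi_N$ be independent and uniform in $\{\pm1\}^p$. For $\sigma,S\in\{\pm1\}^N$ put
$$
m(\sigma)=\frac1N\sum_i\sigma_i\xi_i,\qquad h=\frac1N\sum_i\sigma_iS_i,\qquad C=\frac1N\sum_i\xi_i\xi_i^{\top}.
$$
For dreaming times $0\le t_1\le t_2<\infty$ the Hamiltonian is
$$
\mathcal H=-\frac N2m(\sigma)^{\top}K_1m(\sigma)-\frac N2m(S)^{\top}K_2m(S)-\epsilon Nh^2,\qquad K_a=\frac{1+t_a}{I+t_aC}.
$$
The interaction is attractive, as in the partition function of [3]. We write
$$
\epsilon=\kappa\sqrt\alpha,\qquad s_a=\frac1{1+t_a},\qquad\text{so that}\quad K_a^{-1}=I+(1-s_a)(C-I).
$$

To select the branch without retrieval, we confine both agents to
$$
\Omega=\{\sigma:\|m(\sigma)\|_3\le\alpha^{1/5}\}.
$$
In $\Omega$ every overlap with a pattern is at most $\alpha^{1/5}$. Conversely, when $\|C\|\le2$, the set $\Omega$ contains every state with $\max_\mu|m_\mu|\le\alpha^{3/5}/2$. All our results also hold for standard Gaussian patterns with $\Omega=\{\pm1\}^N$.

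Let
$$
P_N(\kappa)=\frac TN\log\sum_{\Omega\times\Omega}e^{-\mathcal H/T},
$$
and let $\langle\cdot\rangle$ be the corresponding thermal average. At $T=0$, $P_N$ is the maximum of $-\mathcal H/N$ and $\langle\cdot\rangle$ is evaluation at any maximizer. A random quantity is $o(1)$ if, for each $\delta>0$ and all sufficiently small $\alpha$, it lies in $[-\delta,\delta]$ with probability tending to one as $N\to\infty$.

### 2.2 Order parameters

Fix $0\le T<1$. Let $\ell(x)=T\log2\cosh(x/T)$, with $\ell(x)=|x|$ at $T=0$. Let $\zeta,\zeta'$ be standard Gaussians with correlation $q$. The function
$$
e(\rho)=\mathbb E\,\ell(\rho\zeta)-\rho^2/2,\qquad\rho\ge0,
$$
has a unique maximizer $r\in(0,1)$. It solves $\mathbb E\,\ell''(r\zeta)=1$ for $T>0$, and equals $\sqrt{2/\pi}$ at $T=0$. Define
$$
h_T(q)=\mathbb E\,\ell'(r\zeta)\ell'(r\zeta'),\qquad F=h_T'/r^2,\qquad W''=F-1,\quad W(0)=W'(0)=0.
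$$
Then $h_T(1)=1-T$. As shown in Appendix A, $W$ is a series in $q^4,q^6,\dots$ with strictly positive coefficients, and $W'(1)<\infty$.

The direction of $m$ lies on the unit sphere of $\mathbb R^p$. Its effective energy landscape will be
$$
H_a(x)=\frac{s_a}2x^{\top}Mx+Y(x).
$$
Here $M$ is a GOE matrix with limiting spectrum $[-2,2]$, and $Y$ is an independent centred Gaussian field with covariance $W(x\cdot y)/p$. Thus
$$
\mathbb EH_a(x)H_b(y)=\frac1pV_{ab}(x\cdot y),\qquad V_{ab}(q)=\tfrac12s_as_bq^2+W(q).
$$
The *cost of agreement* at overlap $u$ is
$$
D(u)=E_1+E_2-E(u),
$$
where
$$
E_a=\lim_{p\to\infty}\mathbb E\max H_a,\qquad E(u)=\lim_{p\to\infty}\mathbb E\max_{x\cdot y=u}\,[H_1(x)+H_2(y)].
$$
It is even and continuous, and its minimum is zero.

For one agent, with $V=\frac12s^2q^2+W$, the ground state energy is the minimum of
$$
\mathcal Q_V(\phi)=\frac12\int_0^1\Big(V''\phi+\frac1\phi\Big)dq \tag{1}
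$$
over continuous, nonnegative, nonincreasing, concave $\phi$. The minimizer is unique. The measure $-\phi''$, together with an atom $-\phi'(0+)$ at the origin, is the zero temperature form of the overlap distribution. The decisive order parameter is
$$
\Gamma=\phi(0)^{-2}-s^2\ge0.
$$
We call the agent *marginal* if $\Gamma=0$.

### 2.3 Phase diagram and discussion

**Theorem 1.** *Fix $0\le T<1$ and consider the ensemble and the low-load limit of section 2.1. Put*
$$
\kappa_c=\inf_{0<u\le1}\frac{r^2D(u)}{h_T(u)^2}.
$$
*If $0<\kappa<\kappa_c$, then $\langle h^2\rangle=o(1)$. If $\kappa>\kappa_c$, then $\langle h^2\rangle\ge c-o(1)$ for some $c>0$ independent of $\alpha$. There is a number $t_*(T)\in[1.6,\infty)$ such that:*

1. *If $t_1=t_2$, then $\kappa_c=0$ and $\langle h^2\rangle=(1-T)^2+o(1)$ for every $\kappa>0$.*
2. *If $t_1<t_2\le t_*(T)$, then $\kappa_c=0$. Moreover $\langle h^2\rangle\le\omega(\kappa)+o(1)$, where $\omega(\kappa)\to0$ as $\kappa\downarrow0$.*
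3. *If $t_1<t_2$ and $t_2>t_*(T)$, then $\kappa_c>0$.*

*The time $t_*(0)$ is determined by equations (14). Their numerical solution is $t_*(0)\approx2.870$.*

| Regime | Dreaming times | Cost of agreement | Response to small $\kappa>0$ |
|---|---|---|---|
| Locked | $t_1=t_2$ | $D(1)=0$ | full agreement |
| Suggestible | $t_1<t_2\le t_*$ | $0<D(u)=o(u^2)$ | small nonzero agreement |
| Resistant | $t_1<t_2$, $t_2>t_*$ | $D(u)\ge cu^2$ | no agreement |

*Table 1. The three regimes of two non-retrieving agents at low load.*

The theorem follows from three propositions, proved in Appendices A, B and C.

**Proposition 2.** *For every $\kappa\ge0$,*
$$
P_N(\kappa)=2e(r)+\sqrt\alpha\,\big[r^2(E_1+E_2)+\Pi(\kappa)+o(1)\big],\qquad
\Pi(\kappa)=\max_{0\le u\le1}\big[\kappa h_T(u)^2-r^2D(u)\big].
$$

**Proposition 3.** *There is $t_*(T)\in[1.6,\infty)$ such that an agent is marginal if and only if $t\le t_*(T)$.*

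**Proposition 4.**

*(a) If $t_1\ne t_2$, then $D(u)>0$ for $0<u\le1$.*

*(b) If at least one agent is not marginal, then $\liminf_{u\downarrow0}D(u)/u^2>0$.*

*(c) If both agents are marginal, then $D(u)/u^2\to0$ as $u\downarrow0$.*

*Proof of Theorem 1.* The function $P_N$ is convex in $\kappa$, with subgradient $\sqrt\alpha\langle h^2\rangle$. Proposition 2 therefore gives
$$
\Pi'(\kappa-)-o(1)\le\langle h^2\rangle\le\Pi'(\kappa+)+o(1).
$$
The convex function $\Pi$ vanishes exactly on $[0,\kappa_c]$, which proves the statements about the threshold.

If $t_1=t_2$, then $D(1)=0$ and $\Pi(\kappa)=\kappa(1-T)^2$. If $t_1\neq t_2$, then Propositions 3 and 4 decide whether $\kappa_c>0$, because $h_T(u)\asymp u$. By Proposition 4(a), the maximizers in $\Pi$ then tend to zero with $\kappa$, so $\Pi'(\kappa+)\to0$. The value of $t_*(0)$ is obtained in Appendix D. ∎

One agent that has dreamt beyond $t_*$ is enough to protect the pair, even if its partner has not dreamt at all. Two agents with equal dreaming times have no protection, however long they dream. A replica symmetric ansatz cannot detect $t_*$: it takes $\phi$ constant in (1), which gives $\Gamma=W'(1)>0$ for every $t$.

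The replica equations become unwieldy for more than two agents [3], but our criterion extends directly. Place agents, each confined to $\Omega$, on a fixed finite graph. Give each edge $ab$ the interaction $-\epsilon Nh_{ab}^2$.

**Corollary 5.** *Let $0\le T<1$. Then $\sum_{ab}\langle h_{ab}^2\rangle=o(1)$ for all sufficiently small $\kappa>0$ if and only if neighbours have different dreaming times and every edge contains an agent with $t>t_*(T)$.*

*Proof.* Let the graph have $n$ edges. Let $\delta P(\kappa)=P_N(\kappa)-P_N(0)$ for the whole system, and let $\delta P_{ab}$ be the same quantity for one pair. Positivity of the interaction terms and Hölder's inequality give
$$
\max_{ab}\delta P_{ab}(\kappa)\le\delta P(\kappa)\le\frac1n\sum_{ab}\delta P_{ab}(n\kappa).
$$
By convexity, $\kappa\sqrt\alpha\sum\langle h_{ab}^2\rangle$ lies between $\delta P(\kappa)$ and $\delta P(2\kappa)$. Now apply Proposition 2 and Theorem 1 to each edge. ∎

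## 3. Conclusions

At low load, dreaming acts on the spurious states by dividing the two-spin part of their landscape by $1+t$. Up to the time $t_*$, two agents can both lean towards the top eigenvector of that part at a cost smaller than any quadratic reward. Once either has dreamt beyond $t_*$, the cost is quadratic. Resistance to a shared delusion thus requires both enough dreaming and a difference between the agents.

Our results concern the limit $\alpha\to0$. We have not shown that $h$ vanishes exactly below the threshold at a fixed positive load, and we have no closed formula for $\kappa_c$ when it is positive. The continuation of $t_*$ to finite load remains open.

# Supplemental Material

## Appendix A. Details of the low-load limit

### A.1 The mixture and the results that we quote

There is a probability measure $\varpi$ on $(0,1]$ such that
$$
F(q)=\int(1-\rho^2q^2)^{-1/2}\,\varpi(d\rho). \tag{2}
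$$
At $T=0$ we have $h_0=\frac2\pi\arcsin$, so $\varpi=\delta_1$. For $T>0$, the function $\ell''/2$ is a logistic density, hence a mixture of centred Gaussian densities with a random variance $\Sigma$ [18]. With $\Sigma'$ an independent copy,
$$
F(q)=\mathbb E\,\ell''(r\zeta)\ell''(r\zeta')=\frac2\pi\,\mathbb E\big[(r^2+\Sigma)(r^2+\Sigma')-r^4q^2\big]^{-1/2}.
$$
Since $F(0)=1$, this gives (2). The properties of $W$ stated in section 2.2 follow.

We use four known results. In (Q1) and (Q2), $H$ is a centred Gaussian field on the unit sphere with covariance $V(x\cdot y)/p$. The *mixture* $V$ is a polynomial with nonnegative coefficients and $V(0)=V'(0)=0$.

**(Q1)** [9, 19]. $\mathbb E\max H\to\min\mathcal Q_V$.

**(Q2)** [14, Corollary 1.7]. For every $k$ and $\delta>0$, with probability tending to one there are $k$ points with $H\ge\max H-\delta$ and pairwise overlaps in $[-\delta,\delta]$.

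**(Q3)** [16], the zero temperature form of [15, Theorem 3]. Truncate $W$ to a polynomial and let $|u|<1$. Then $E(u)$ exists. Let $\Phi$ be a Lipschitz path of symmetric matrices with positive semidefinite increments, from $0$ to $\left(\begin{smallmatrix}1&u\\u&1\end{smallmatrix}\right)$. Let $\mu\ge0$ be bounded and nondecreasing along the path. Let $\Psi$ be positive definite with $d\Psi=-\mu\,d\Phi$. Then
$$
E(u)\le\frac12\sum_{a,b}\int\big[V_{ab}''(\Phi_{ab})\Psi_{ab}+(\Psi^{-1})_{ab}\big]\,d\Phi_{ab}. \tag{3}
$$

**(Q4)** [17, Theorem 1]. For each $\varepsilon>0$ there is $v<\infty$ with the following property. On any Euclidean unit sphere there is a random field $\chi$, conditionally centred Gaussian with variance at most $v^2$. For every probability measure on that sphere, two samples from its tilt by $e^\chi$ have inner product at most $-\varepsilon$ with averaged probability at most $\varepsilon$.

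By the Sudakov–Fernique inequality, a field with mixture $V$ has $\mathbb E\max H\le\sqrt{V'(1)}$. Truncation therefore extends (Q1) and (Q3) to our $W$. By Dudley's inequality, the expected oscillation of $H_a$ over distances at most $\eta$ is $O(\eta\sqrt{\log(10/\eta)})$, uniformly in $p$. Together with Gaussian concentration, this shows that the constrained maxima converge in probability, uniformly in $u\in[-1,1]$, to a continuous function $E(u)$. In particular $\max_uE(u)=E_1+E_2$.

### A.2 Proof of Proposition 2

All estimates below hold with probability tending to one as $N\to\infty$, for small $\alpha$. We use three standard facts.

First, the Bai–Yin theorem gives $\|C-I\|\le3\sqrt\alpha$. In particular $|m(\sigma)|^2\le\|C\|\le1+3\sqrt\alpha$.

Second, for a Lipschitz function $f$ on $\mathbb R^2$, the centred process
$$
X_f(z)=\frac1N\sum_if(z_1\cdot\xi_i,z_2\cdot\xi_i)-\mathbb Ef(z_1\cdot\xi_1,z_2\cdot\xi_1)
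$$
has subgaussian increments of size $O(|z-z'|/\sqrt N)$. On $|z_a|\le2$, Dudley's inequality gives, for fixed $\eta\le1$,
$$
\sup|X_f|=O(\sqrt\alpha),\qquad\sup_{|z-z'|\le\eta}|X_f(z)-X_f(z')|=O\big(\sqrt\alpha\,\eta\sqrt{\log(10/\eta)}\big). \tag{4}
$$

Third, the Berry–Esseen theorem in Wasserstein distance gives
$$
\big|\mathbb E\ell(z\cdot\xi_1)-\mathbb E\ell(|z|\zeta)\big|=O\big(\min\{|z|,\|z\|_3^3/|z|^2\}\big). \tag{5}
$$

**Step 1: linearization.** Let $\Lambda(x,y,j)=T\log\sum_{\sigma,S=\pm1}e^{(x\sigma+yS+j\sigma S)/T}$, read as a maximum at $T=0$. For $|\lambda|\le1$ put
$$
U(z,\lambda)=\frac1N\sum_i\Lambda(z_1\cdot\xi_i,z_2\cdot\xi_i,2\epsilon\lambda)-\epsilon\lambda^2-\frac12\sum_az_a^{\top}K_a^{-1}z_a.
$$
Write $m^1=m(\sigma)$ and $m^2=m(S)$. Completing squares,
$$
-\frac{\mathcal H}N=\sum_a\Big(z_a\cdot m^a-\frac12z_a^{\top}K_a^{-1}z_a\Big)+2\epsilon\lambda h-\epsilon\lambda^2+\mathcal R, \tag{6}
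$$
$$
\mathcal R=\frac12\sum_a\big|K_a^{1/2}(m^a-K_a^{-1}z_a)\big|^2+\epsilon(h-\lambda)^2\ge0.
$$

Take a $\sqrt\alpha$-net of $m(\Omega)$ with at most $(5/\sqrt\alpha)^p$ points. Both matrices $K_a$ map it into
$$
\mathcal Z=\{z:|z|\le2,\ \|z\|_3\le2\alpha^{1/5}\}.
$$
For every pair in $\Omega^2$, we have $\mathcal R=O(\alpha)$ for some $z_1,z_2$ in these images and $\lambda=h$. Since $h$ takes $N+1$ values, summing (6) gives
$$
P_N\le\sup_{\mathcal Z^2\times[-1,1]}U+O(\alpha\log\alpha^{-1}). \tag{7}
$$

Conversely, we claim that
$$
P_N\ge U(z,\lambda)-\frac{T\log2}N\qquad\text{whenever }|z_a|=r,\ \|z_a\|_3\le\alpha. \tag{8}
$$
Dropping $\mathcal R$ from (6) defines a Gibbs measure that is a product over sites. At $T=0$ take a point mass at a maximizer. It suffices to show that this measure gives $\Omega^2$ mass at least $1/2$.

The mean $\bar m$ of $m^1$ is a subgradient of the convex function $z_1\mapsto N^{-1}\sum_i\Lambda$. By (4) and (5), within distance $\alpha^{1/4}$ of our point this function equals $\mathbb E\ell(|z_1|\zeta)+\mathrm{const}+O(\sqrt\alpha)$. The first term is smooth there, and its gradient at our point is $z_1$ because $e'(r)=0$. Difference quotients with step $\alpha^{1/4}$ give $|\bar m-z_1|=O(\alpha^{1/4})$. By independence of the sites, the mean of $|m^1-\bar m|^2$ is at most $\operatorname{tr}C/N=O(\alpha)$. The same holds for $m^2$. Since $\alpha^{1/4}\ll\alpha^{1/5}$, Chebyshev's inequality proves (8).

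**Step 2: expansion.** By (4) and (5), $U=e(|z_1|)+e(|z_2|)+o(1)$ uniformly on $\mathcal Z^2$. Hence the maximizers in (7) have $|z_a|=r+o(1)$. For these $z$, the error in (5) is $O(\alpha^{3/5})$, which is negligible compared with $\sqrt\alpha$.

Consider the difference $\Lambda(x,y,j)-\ell(x)-\ell(y)-j\ell'(x)\ell'(y)$. For $T>0$ it is $O(j^2)$. At $T=0$ its absolute value is at most $2|j|$, and it vanishes unless $\min(|x|,|y|)\le|j|$. We average these terms using (4) and the two-dimensional central limit theorem, which is uniform as $\|z_a\|_3\to0$. At $T=0$ we first bound the discontinuous functions above and below by Lipschitz ones. With $x_a=z_a/|z_a|$, the result is
$$
U=\sum_ae(|z_a|)+\sqrt\alpha\,\Big\{r^2\sum_a\widehat H_a(x_a)+\kappa\big[2\lambda h_T(x_1\cdot x_2)-\lambda^2\big]+o(1)\Big\}, \tag{9}
$$
where
$$
\widehat H_a(x)=\frac1{\sqrt{Np}}\sum_i\big[f_a(x\cdot\xi_i)-\mathbb Ef_a(x\cdot\xi_i)\big],\qquad f_a(w)=\frac{\ell(rw)}{r^2}-\frac{1-s_a}2w^2.
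$$
The best $\lambda$ is $h_T(x_1\cdot x_2)$.

The covariance of $\ell(r\zeta)/r^2$ and $\ell(r\zeta')/r^2$ is $q^2/2+W(q)$. The second Hermite component of $\ell(rw)/r^2$ is $(w^2-1)/2$, and in $f_a$ it is multiplied by $s_a$. Therefore $\operatorname{Cov}(f_a(\zeta),f_b(\zeta'))=V_{ab}(q)$.

**Step 3: Gaussian replacement.** Let $\mathcal X$ be the set of unit vectors with $\|x\|_3\le\delta_\alpha$, where $0<\delta_\alpha\to0$. By (7)–(9), it remains to prove that for continuous $k$,
$$
\max_{\mathcal X^2}\big[\widehat H_1(x)+\widehat H_2(y)+k(x\cdot y)\big]=\max_u\,[E(u)+k(u)]+o(1). \tag{10}
$$
This holds with $H_a$ in place of $\widehat H_a$. Indeed, by rotation invariance an unrestricted maximizing pair lies in $\mathcal X^2$ with probability tending to one.

Replace $\mathcal X$ by an $\eta$-net with at most $(3/\eta)^p$ points. Then replace the maximum by $(\gamma p)^{-1}\log\sum e^{\gamma p(\cdot)}$. For both pairs of fields, the oscillation bounds make the error arbitrarily small if $\eta$ is small and then $\gamma$ is large, independently of $\alpha$.

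Now apply Lindeberg's method, writing $(H_1,H_2)$ as a sum of $N$ independent, identically distributed Gaussian terms. Each site adds $\theta\Upsilon(x,y)$ to the exponent, where $\theta=\gamma\sqrt{p/N}$ and $\Upsilon$ is centred and uniformly subexponential. For a Gibbs average $\langle\cdot\rangle_0$ independent of that site,
$$
\mathbb E\log\langle e^{\theta\Upsilon}\rangle_0=\frac{\theta^2}2\,\mathbb E\big[\langle\Upsilon^2\rangle_0-\langle\Upsilon\rangle_0^2\big]+O(\theta^3).
$$
Here we bounded the third derivative by $8\langle|\Upsilon|^3e^{\theta\Upsilon}\rangle_0\langle e^{-\theta\Upsilon}\rangle_0$, whose mean is bounded for small $\theta$. The covariances of the true and Gaussian terms differ by some $\tau_\alpha\to0$, uniformly on $\mathcal X^2$. Replacing all sites thus changes the expected soft maximum by $O(\gamma\tau_\alpha+\gamma^2\sqrt\alpha)$. Its variance is $O(1/p)$ by the Efron–Stein inequality. This proves (10).

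For Gaussian patterns the error in (5) is zero and the covariances agree exactly, so all restrictions on $\|\cdot\|_3$ can be dropped. ∎

## Appendix B. Equations of state and the critical time

Throughout this appendix $V=\frac12s^2q^2+W$ with $0<s\le1$, and $\psi=(V'')^{-1/2}$.

### B.1 The minimizer

The optimality conditions are those of [9, 19]. We derive them because $V''(1)=\infty$ at $T=0$.

An admissible $\phi$ satisfies $\phi(q)\ge(1-q)\phi(0)$, so $\int V''\phi\ge V(1)\phi(0)$. Minimizing sequences are therefore bounded, and they are equicontinuous on compact subsets of $[0,1)$. By Fatou's lemma and strict convexity, there is a unique minimizer, and every minimizing sequence converges to it locally uniformly on $[0,1)$. In particular the minimizer depends continuously on $s$.

Write
$$
\phi(q)=\phi(1)+\int_{[0,1)}(1-\max\{q,x\})\,\nu(dx),\qquad
G(q)=\int_0^q(V''-\phi^{-2}),\qquad g(q)=\int_q^1G.
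$$
Adding small multiples of $1$ and of $1-\max\{q,x\}$ to $\phi$ gives $G(1)\ge0$ and $g\ge0$. Rescaling $\phi$ gives $\phi(1)G(1)+\int g\,d\nu=0$. If $G(1)>0$, then $\phi$ would vanish linearly at $1$, contradicting $\int\phi^{-2}\le V'(1)$. Hence
$$
G(1)=0,\qquad g\ge0,\qquad g=0\ \text{on}\ \operatorname{supp}\nu. \tag{11}
$$
By convexity these conditions are also sufficient. They imply that $g'=0$ wherever $g=0$, and that
$$
\min\mathcal Q_V=\int V''\phi=\int\frac1\phi\le\sqrt{V'(1)}. \tag{12}
$$

Next, $0\in\operatorname{supp}\nu$. Otherwise $\phi$ is constant on a maximal interval $[0,a]$ with $a>0$, and $g(a)=G(a)=0$. On this interval $G$ is strictly convex, hence negative in the interior, which gives $g(0)<0$. It follows that $\phi$ is strictly decreasing, that $g(0)=g'(0)=0$, and that $\Gamma=g''(0)\ge0$.

### B.2 There is at most one gap

**Lemma 6.** *The function $\psi''$ has at most two zeros in $[0,1)$, is negative at $0$, and is positive on at most one interval.*

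*Proof.* Since $V''=F-(1-s^2)$, the sign of $\psi''$ is that of $1-s^2-\Xi$, where
$$
\Xi=F-\frac{3F'^2}{2F''},\qquad\Xi'=\frac32F'\Big(\varrho-\frac43\Big),\qquad\varrho=\frac{F'F'''}{F''^2}.
$$
We have $\Xi(0)=1$ and $\varrho(0)=0$. For $F=(1-q^2)^{-1/2}$, direct differentiation gives
$$
4F''F''''-5F'''^2=(1-q^2)^{-7}(36-45q^2+132q^4+12q^6)>0.
$$
The inequality $5F'''^2<4F''F''''$ is invariant under dilations. By Cauchy–Schwarz it passes to the mixture (2). Wherever $\varrho=4/3$ we therefore have
$$
\frac{\varrho'}\varrho=\frac{F''''}{F'''}-\frac54\frac{F'''}{F''}>0.
$$
So $\Xi$ first strictly decreases and then, possibly, strictly increases. ∎

**Lemma 7.** *Either $g\equiv0$, or $g$ is positive on a single open interval, called the gap. The function $g'$ is first nonnegative and then nonpositive.*

*Proof.* The sign of $g''$ is that of $\psi-\phi$. Consider a component of $\{g''<0\}$. On its closure $g>0$, since a zero would have $g'=0$ and strict concavity would then make $g$ negative. Thus the closure lies in $(0,1)$, and $\phi$ is affine near it by (11). The function $\psi-\phi$ is negative inside the component and zero at its ends. So the component meets the interval $\{\psi''>0\}$.

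On that interval $\psi-\phi$ is convex, so the set where it is negative is connected. Hence there is at most one component. The lemma follows from $g'(0)=g'(1)=0$. ∎

Thus $\phi$ is affine on the gap and equals $\psi$ outside its closure. For $T>0$, $F$ is bounded and $\int\phi^{-2}<\infty$, so $\phi(1)>0$. At $T=0$ the gap ends before $1$, since otherwise $g''$ would be negative up to $1$.

### B.3 Proof of Proposition 3

We display the dependence on $s$. Let $\mathcal S$ be the set of $s$ for which there is a gap starting at $0$. It contains every $s$ with $\Gamma_s>0$. We claim that
$$
s'\in\mathcal S,\quad s<s'\quad\Longrightarrow\quad\Gamma_s>\Gamma_{s'}. \tag{13}
$$

First let $s$ be close to $s'$, and let $(0,b)$ be the gap of $s'$. Choose $x<b$ with $g_{s'}'(x)<0$. By continuity $g_s'(x)<0$, so $g_s'(b)\le0$ by Lemma 7. The difference $d=g_{s'}-g_s$ therefore satisfies
$$
d(0)=d'(0)=0,\qquad d(b)\le0,\qquad d'(b)\ge0.
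$$
Moreover,
$$
d''=\phi_{s'}^{-2}-\widetilde\phi^{-2},\qquad\widetilde\phi=\frac{\phi_s}{\sqrt{1+(s'^2-s^2)\phi_s^2}}.
$$
The function $\widetilde\phi$ is strictly concave and $\phi_{s'}$ is affine on $[0,b]$. So $d''$ has the sign of a strictly concave function there.

Suppose that $d''(0)\ge0$. Then $d''$ is positive on $(0,c)$ and negative on $(c,b)$ for some $c\in[0,b]$. Since $d'(0)=0\le d'(b)$, this forces $d'>0$ on $(0,b)$, contradicting $d(b)\le0$. Hence $d''(0)<0$, which is (13) for $s$ close to $s'$.

For general $s<s'$, take a maximizer $s''$ of $\Gamma$ on $[s,s']$. The local statement at $s'$ gives $\Gamma_{s''}>\Gamma_{s'}\ge0$, so $s''\in\mathcal S$. The local statement at $s''$ then forces $s''=s$. This proves (13).

A marginal agent has $\phi(0)=1/s$, so (12) gives $V(1)/s\le\sqrt{V'(1)}$. This fails for small $s$, because $V(1)\ge W(1)>0$. Thus $\Gamma_s>0$ for small $s$.

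Finally let $t\le1.6$, so that $c=1-s^2<0.853$. For $f=(1-q^2)^{-1/2}-c$ and $v=\sqrt{1-q^2}$,
$$
2ff''-3f'^2=v^{-6}\big[3-v^2-2cv(3-2v^2)\big]\ge0.
$$
Indeed, the minimum of $(3-v^2)/(2v(3-2v^2))$ on $(0,1]$ is attained at $v^2=(15-\sqrt{153})/4$ and exceeds $0.857$. By Cauchy–Schwarz, the inequality $3f'^2\le2ff''$ passes through (2) to $V''$. So $\psi$ is concave, $\phi=\psi$ and $\Gamma=0$.

By (13) and continuity, $\{s:\Gamma_s>0\}=(0,s_*)$ with $0<s_*\le1/2.6$. Set $t_*=1/s_*-1$. ∎

Statement (13) also shows that a marginal $s\in\mathcal S$ must equal $s_*$.

## Appendix C. The cost of agreement

We write $\phi_a,\nu_a,G_a$ for the objects of Appendix B that belong to agent $a$. Here the symbol $o(\cdot)$ has its ordinary meaning.

### C.1 Proof of Proposition 4(a)

We adapt an idea of Chen and Panchenko [8]: compare the integration by parts identities for interactions that the two systems weight differently. Suppose that $s_1\ne s_2$ and that $D(u)=0$ for some $u\in(0,1]$. For smooth even $f$ define
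$$
L(f)=\int_0^1f''\phi_1=\phi_1(1)f'(1)+\int[f(1)-f(q)]\,\nu_1(dq).
$$

**Step 1: an auxiliary Gibbs measure.** Fix $\delta>0$. Let $X$ be an independent field with mixture $q^4$. Take a net of $\{(x,y):x\cdot y=u\}$ with $e^{O(p)}$ points. With $\operatorname{avg}$ the uniform average over the net, put
$$
\mathcal F(\eta)=\frac1{\gamma p}\,\mathbb E\log\operatorname{avg}\exp\big\{\gamma p\,[H_1(x)+H_2(y)+\sqrt\eta\,X(x)]+\chi(x,y)\big\}.
$$
Let $(x,y)$ and $(x',y')$ be two samples from the associated Gibbs measure $\langle\cdot\rangle$. The vectors $x\otimes x-u^2y\otimes y$ have constant squared norm $1-u^4$, and the inner product of two of them is
$$
\mathcal O=(x\cdot x')^2-u^2(x\cdot y')^2-u^2(y\cdot x')^2+u^4(y\cdot y')^2.
$$
We choose the independent field $\chi$ by (Q4) so that $\gamma\,\mathbb E\langle\mathbf 1\{\mathcal O\le-u^4/4\}\rangle\le\delta$. If $u=1$, then $\mathcal O=0$ and we take $\chi=0$. The field $\chi$ changes $\mathcal F$ by $O(1/p)$.

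Define
$$
A(f)=\gamma\,\mathbb E\langle f(1)-f(x\cdot x')\rangle,\qquad B(f)=\gamma\,\mathbb E\langle f(u)-f(x\cdot y')\rangle.
$$
Take the net fine, then $\gamma$ large, then $p$ large. By $D(u)=0$ and (Q1),
$$
\mathcal F(0)\ge E_1+E_2-\delta^2,\qquad\mathcal F(\delta)\le E_1+E_2+\tfrac\delta2L(q^4)+\delta^2.
$$
Since $\mathcal F'=\frac12A(q^4)\ge0$, some $\eta\in[0,\delta]$ satisfies $A(q^4)\le L(q^4)+4\delta$. Fix this $\eta$. By Jensen's inequality, $\mathbb E\langle H_1(x)+H_2(y)\rangle\ge E_1+E_2-O(\sqrt\delta)$.

From now on let $\delta\to0$, with $p\to\infty$ sufficiently fast. Then $\mathbb E\langle H_1(x)\rangle\to E_1$.

**Step 2: identities.** Write $H_a=\sum_kc_{a,k}X_k$, where the $X_k$ are independent with mixtures $q^k$. For fixed real $\theta$, (Q1) gives
$$
\limsup\mathbb E\langle H_1(x)+\theta X_k(x)\rangle\le E_1+\big(c_{1,k}\theta+\theta^2/2\big)L(q^k).
$$
Taking $\theta$ small and of either sign, we get $\mathbb E\langle X_k(x)\rangle\to c_{1,k}L(q^k)$. By Gaussian integration by parts, this average equals $c_{1,k}A(q^k)+c_{2,k}B(q^k)$. With $\Delta=A+B-L$, it follows that
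$$
\Delta(q^k)\to0\quad(k=0,4,6,\dots),\qquad\Delta(q^2)-(1-s_2/s_1)B(q^2)\to0.
$$

Let $J=\gamma\,\mathbb E\langle((x\cdot y')^2-u^2)^2\rangle$. Because $x'\cdot y'=u$,
$$
\big((x\cdot y')^2-u^2\big)^2\le\|xx^{\top}-x'x'^{\top}\|^2=1-(x\cdot x')^2.
$$
Hence $J\le A(q^2)\le A(q^4)=O(1)$. For $f=(1-q^2)(q^2-u^2)^2R(q)$ with $R$ smooth and even, we obtain
$$
|\Delta(f)|\le\big[A(q^2)+J+L(q^2)\big]\,\|R\|_\infty=O(\|R\|_\infty).
$$
Take $R=(1-q^2)^n$. The coefficient of $q^2$ in $f$ then has absolute value at least $nu^4$. As $n$ is arbitrary, $\Delta(q^2)\to0$. By polynomial approximation of $R$, we get $\Delta(f)\to0$ for every $f$ of the above form.

Since $s_1\ne s_2$, we also get $B(q^2)\to0$. Moreover $B(q^4)=L(q^4)-A(q^4)+o(1)\ge-o(1)$. Therefore
$$
0\le J=2u^2B(q^2)-B(q^4)\le o(1).
$$

**Step 3: the contradiction.** Take a smooth even $f\ge0$, supported in $|q|\le u^2/2$, with $f(0)>0$. It has the form used in Step 2, and $|B(f)|=O(J)\to0$.

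If $|x\cdot x'|\le u^2/2$ and both $(x\cdot y')^2$ and $(y\cdot x')^2$ are at least $3u^2/4$, then $\mathcal O\le-u^4/4$. Hence $|A(f)|=O(J+\delta)\to0$.

It follows that $L(f)=0$. But $L(f)=-\int f\,d\nu_1<0$, because $0\in\operatorname{supp}\nu_1$. ∎

### C.2 Proof of Proposition 4(b)

We perturb the uncoupled solution in (3). A related expansion near overlap one appears in [20]. Put
$$
\Gamma_{ab}=\frac1{\phi_a(0)\phi_b(0)}-s_as_b,\qquad\mu_a=-\phi_a'(0+).
$$
We have $1/\phi_a(0)\ge s_a$, with strict inequality for at least one agent. So $\Gamma_{12}>0$. For this proof only, label the agents so that $\mu_1\le\mu_2$.

Fix $k\ge1$. Let $u$ be small, put $q_1=ku$ and $q_2=u/k$, and let $0<\eta=O(u)$. The path has two parts.

* First, $\Phi=x\Phi^0$ for $0\le x\le1$, where $\Phi^0=\left(\begin{smallmatrix}q_1&u\\u&q_2\end{smallmatrix}\right)$, and $\mu=\mu_1$.
* Then only the diagonal entries grow, from $q_a$ to $1$. Their increments are merged in order of increasing slope $-\phi_a'(\Phi_{aa})$, and $\mu$ equals that slope.

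Then $\mu$ is nondecreasing. On the second part take
$$
\Psi_{ab}=\delta_{ab}\phi_a(\Phi_{aa})+\eta,
$$
and continue $\Psi$ to the first part by $d\Psi=-\mu\,d\Phi$. Bound (3) remains valid when $\mu$ is unbounded. To see this, truncate $\mu$ while keeping the initial value of $\Psi$, and add a small multiple of the identity. This decreases $\Psi^{-1}$ and changes $\Psi$ by a uniformly small amount.

On the second part,
$$
(\Psi^{-1})_{aa}\le\phi_a^{-1}-\eta\phi_a^{-2}+\eta^2\phi_a^{-2}(\phi_1^{-1}+\phi_2^{-1}).
$$
The last term contributes at most $c_0\eta^2$ to (3), with $c_0$ independent of $k$ and of small $u$. For $T>0$ this holds because the $\phi_a$ are bounded below. At $T=0$ we have $\phi_a=\psi_a\asymp(1-q)^{1/4}$ near $1$, with slope of order $(1-q)^{-3/4}$. So $\phi_1\asymp\phi_2$ along the merged path, and $\int\phi_a^{-3}<\infty$.

Since $G_a(1)=0$ and $G_a(q_a)=-\Gamma_{aa}q_a+O(u^2)$, the second part contributes at most
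$$
\sum_a\Big[\frac12\int_{q_a}^1\Big(V_{aa}''\phi_a+\frac1{\phi_a}\Big)+\frac\eta2\Gamma_{aa}q_a\Big]+c_0\eta^2+o(u^2).
$$

On the first part $V_{ab}''=s_as_b+O(u^2)$. Expanding $\Psi^{-1}$ about $\operatorname{diag}(\phi_a(0))$, this part contributes
$$
\frac12\sum_aq_a\Big(s_a^2\phi_a(0)+\frac1{\phi_a(0)}\Big)-\frac12\sum_{a,b}\Gamma_{ab}\Phi^0_{ab}\Big(\eta+\frac{\mu_1}2\Phi^0_{ab}-\delta_{ab}\mu_aq_a\Big)+o(u^2).
$$
In $E_1+E_2$, the intervals $[0,q_a]$ contribute the same first sum, plus $\frac14\sum_a\Gamma_{aa}\mu_aq_a^2+o(u^2)$. Subtracting,
$$
D(u)\ge\Gamma_{12}u\Big(\eta+\frac{\mu_1u}2\Big)-c_0\eta^2-\frac{\Gamma_{22}(\mu_2-\mu_1)}{4k^2}u^2+o(u^2).
$$
Choose $\eta=\Gamma_{12}u/(2c_0)$. Letting $u\to0$ and then $k\to\infty$ gives $\liminf D(u)/u^2\ge\Gamma_{12}^2/(4c_0)>0$. ∎

### C.3 Proof of Proposition 4(c)

We give both agents a component along the top eigenvector of $M$. We then optimize on the orthogonal band, as in [21, 14]. Let
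$$
\widetilde E_a(u)=\min\frac12\int_u^1\Big(V_{aa}''\widetilde\phi+\frac1{\widetilde\phi}\Big),
$$
over admissible functions on $[u,1]$. We first show that
$$
E(u)\ge\sum_a\big[s_au+\widetilde E_a(u)\big].
$$
By truncation we may assume for this inequality that $W$ is a polynomial.

Let $v$ be the top eigenvector of $M$. Given $v$, the restriction of $M$ to $v^\perp$ is orthogonally invariant. Its ordered eigenvalues are uniformly within $o(1)$ of those of a GOE matrix on $v^\perp$. So the two matrices can be coupled within $o(1)$ in operator norm. As $Y$ is independent of $M$, for $w\perp v$ with $|w|^2=1-u$ we have
$$
H_a(\sqrt u\,v+w)=s_au+\nabla Y(\sqrt u\,v)\cdot w+\widetilde H_a(w)+o(1),
$$
uniformly in $w$, in probability. The gradient has bounded norm with probability tending to one. The field $\widetilde H_a$ has covariance
$$
\big[V_{aa}(u+w\cdot w')-V_{aa}(u)-V_{aa}'(u)\,w\cdot w'\big]/p.
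$$
By (Q1) and a change of variables, its maximum tends to $\widetilde E_a(u)$. By (Q2), it has arbitrarily many almost orthogonal near-maximizers.

Bessel's inequality now gives a near-maximizer $w_1$ of $\widetilde H_1$ that is almost orthogonal to the gradient. It then gives a near-maximizer $w_2$ of $\widetilde H_2$ that is almost orthogonal to both the gradient and $w_1$. The points $\sqrt u\,v+w_a$ have overlap arbitrarily close to $u$, which proves the inequality.

It remains to show, for one marginal agent, that $E_a-s_au-\widetilde E_a(u)\le o(u^2)$. Drop the index $a$, and let $\widetilde\phi_u$ be the minimizer on $[u,1]$. We use $1/\widetilde\phi_u\ge2/\phi-\widetilde\phi_u/\phi^2$ and integrate by parts with (11):
$$
\widetilde E(u)\ge\int_u^1\frac1\phi+\frac12\int_u^1G'\widetilde\phi_u\ge\int_u^1\frac1\phi-\frac12G(u)\widetilde\phi_u(u).
$$
Marginality means that $1/\phi(q)=s+\tau(q)$ with $\tau(q)=O(q)$. Hence $G(u)=-2s\int_0^u\tau+O(u^3)$. By (12),
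$$
E-su-\widetilde E(u)\le\big(1-s\widetilde\phi_u(u)\big)\int_0^u\tau+O(u^3).
$$
The numbers $\widetilde\phi_u(u)$ stay bounded away from $0$ and $\infty$, because $\widetilde E(u)\le E$. Extended by a constant to $[0,u]$, the functions $\widetilde\phi_u$ thus form a minimizing sequence for (1) as $u\to0$. So $\widetilde\phi_u(u)\to\phi(0)=1/s$, and the right side is $o(u^2)$. ∎

## Appendix D. The critical time at zero temperature

At $T=0$,
$$
W(q)=q\arcsin q+\sqrt{1-q^2}-1-q^2/2.
$$
Consider the following equations for $b\in(0,1)$:
$$
y=\frac{bW''(b)}{W'(b)}-1,\qquad s^2=\frac{W'(b)}{b(y-1)},\qquad
\frac12+\frac{W(b)}{s^2b^2}=\frac{\log y-1+1/y}{(1-1/y)^2}. \tag{14}
$$
The first two define $y\ge2$ and $s\in(0,1)$ as functions of $b$. We show that any solution of the third has $s=s_*$.

The first two equations say that $V'(b)=s^2by$ and $V''(b)=s^2y^2$. Let $\phi$ be the chord of $\psi$ on $[0,b]$, from $1/s$ to $1/(sy)$, and let $\phi=\psi$ on $[b,1]$. Then $\int_0^b\phi^{-2}=s^2by$, so $G=0$ on $[b,1]$. The third equation says that $\int_0^bG=0$. Thus $g$ and $g'$ vanish at both $0$ and $b$.

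It follows that $g''$ is orthogonal to affine functions on $[0,b]$, so it changes sign at least twice. Counting the endpoints, $\psi-\phi$ has at least four zeros in $[0,b]$. By Rolle's theorem and Lemma 6, both zeros of $\psi''$ lie in $(0,b)$. Furthermore $\psi-\phi$ has signs $+,-,+$ on $(0,b)$, and $\psi'(b)$ is smaller than the slope of the chord.

Therefore $\phi$ is concave on $[0,1]$ and $g>0$ on $(0,b)$. By (11), $\phi$ is the minimizer. It is marginal and has gap $(0,b)$, so $s=s_*$ by the remark at the end of Appendix B. In particular (14) has at most one solution.

The left side of the third equation minus its right side is approximately $-0.028$ at $b=0.90$ and $+0.008$ at $b=0.95$. A solution therefore exists. Numerically,
$$
b\approx0.9447,\qquad s_*\approx0.2584,\qquad t_*(0)=\frac1{s_*}-1\approx2.870.
$$
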